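# Latała's Moment Formula for Gram Determinants and Lorentzian U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Latała's formula for moments of sums to U-statistics of any degree $d$ whose kernel is the polarization of a nondegenerate Lorentzian polynomial on a cone. For independent cone-valued vectors in $L_p$, $p\ge1$, the $L_p$ norm of the statistic is determined, up to the optimal factor $e^d$, by an explicit expression in the marginal laws. This covers the Gram determinant of arbitrary independent vectors in $\mathbb R^d$ with finite moments of order $2p$. For the $k$th elementary symmetric polynomial of nonnegative ($p\ge1$) or symmetric ($p\ge2$) variables, the optimal factor is asymptotic to $\sqrt{2\pi k}$. We also give two-sided tail bounds that need no integrability. Their exponents differ by a factor of order $d$, which is unavoidable for the quantity we use.

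## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with sum $S$, and put
$$|||(X_i)|||_p=\inf\Big\{\lambda>0:\ \prod_i\|1+X_i/\lambda\|_p\le e\Big\}.$$
A theorem of Latała (1997) states that
$$\frac{e-1}{2e^2}\,|||(X_i)|||_p\le\|S\|_p\le e\,|||(X_i)|||_p \tag{1.1}$$
for nonnegative variables if $p\ge1$, and for symmetric ones if $p\ge2$. Hitczenko and Montgomery-Smith (1999) derived tail bounds from (1.1) and proved its nonnegative case again, with a better constant. Their proof expands $\prod(1+X_i)$ into the terms
$$\sigma_k=\sum_{i_1<\dots<i_k}X_{i_1}\cdots X_{i_k},$$
and uses decoupling to bound $\|\sigma_k\|_p$ by $(2k+1)^k\|S\|_p^k/k!$.

In that proof the higher terms only need to be bounded from above. We ask whether the same product determines each of them, as it determines $\sigma_1=S$. The question has a matrix form, since the inequality $1+\sum X_i\le\prod(1+X_i)$ is the one-dimensional case of $\det(I+\sum v_iv_i^T)\le\prod(1+|v_i|^2)$.

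Both forms have a positive answer. If the $X_i$ are as in (1.1) and belong to $L_p$, then
$$\frac{k^k}{e^kk!}\,M_{k,p}\le\|\sigma_k\|_p\le M_{k,p},\qquad M_{k,p}=\inf_{\lambda>0}\lambda^k\prod_i\|1+X_i/\lambda\|_p. \tag{1.2}$$
If $v_1,\dots,v_n$ are independent vectors in $\mathbb R^d$ with finite moments of order $2p$, and $p\ge1$, then
$$e^{-d}N_p\le\Big\|\det\sum_i v_iv_i^T\Big\|_p\le N_p,\qquad N_p=\inf_{\Lambda\succ0}\ \det\Lambda\prod_i\big\|1+\langle\Lambda^{-1}v_i,v_i\rangle\big\|_p. \tag{1.3}$$
All four constants are optimal among those not depending on $n$ and $p$. The vectors need not be centered or identically distributed, and their coordinates may be dependent. We obtain (1.2) and (1.3) from one theorem on U-statistics, proved in Section 2. Tails are treated in Section 4.

Giné, Latała and Zinn (2000) estimate moments of general U-statistics, but their upper and lower bounds differ by factors that grow with $p$. Bounds uniform in $p$ are known for chaoses under assumptions on the distributions. See Latała (2006) for Gaussian variables, Meller (2016) for nonnegative variables with regularly growing moments, and Meller (2026) for symmetric variables with such moments, in every order. These results allow general coefficients. We restrict the kernel instead, and in exchange allow all distributions with the relevant moment and get the exact dependence on the degree.

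Our main tool is Gurvits's (2009) extension of the van der Waerden permanent inequality. For $p=1$ our theorem is a deterministic statement about the vectors $\mathbb EX_i$, and is in substance a dual form of the bounds of Gurvits and of Friedland and Gurvits (2008). At the other end, $p=\infty$, Nikolov and Singh (2016) approximated within $e^d$ the largest squared determinant obtainable by choosing one vector from each of $d$ finite sets; see also Anari and Oveis Gharan (2017). What is new here is the formula for general $p$ and general laws, together with the tail bounds. The link with Gurvits's inequality is that the optimal $\Lambda$ in (1.3) defines a change of measure under which the problem becomes doubly stochastic.

We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for $0<p<\infty$. The $\varepsilon_i$ are independent random signs, independent of everything else, and $\mathbf e_j$ are the standard basis vectors. For $I=\{i_1<\dots<i_d\}$ we abbreviate $F(x_{i_1},\dots,x_{i_d})$ to $F(x_I)$.

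## 2. Moment estimates via capacity

A homogeneous polynomial with nonnegative coefficients is *Lorentzian*, or strongly log-concave, if it and all its partial derivatives of every order are either zero or log-concave on the open positive orthant. We use two known facts.

**(L1)** (Brändén and Huh (2020, Section 2).) The class is closed under products and under substitution of linear forms with nonnegative coefficients. It contains $\det(\sum t_jA_j)$ for positive semidefinite matrices $A_j$.

**(L2)** (Gurvits (2009, Theorem 3.5).) If $Q$ is Lorentzian of degree $n$ in $n$ variables, then its coefficient of $t_1\cdots t_n$ is at least
$$\frac{n!}{n^n}\inf_{t_1,\dots,t_n>0}\frac{Q(t)}{t_1\cdots t_n}.$$

Let $K$ be a closed convex cone with nonempty interior in a finite-dimensional Euclidean space. Let $f$ be a homogeneous polynomial of degree $d\ge1$ on that space. Its polarization $F(x_1,\dots,x_d)$ is the coefficient of $t_1\cdots t_d$ in $f(\sum t_jx_j)$. It is symmetric and multilinear, and $F(x,\dots,x)=d!f(x)$. We assume throughout that $f$ is Lorentzian on $K$ and nondegenerate, in the following sense.

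**(A)** For any finitely many $x_j\in K$, the polynomial $f(\sum t_jx_j)$ is Lorentzian.

**(B)** $F(v,x,\dots,x)>0$ whenever $v\in K\setminus\{0\}$ and $x\in\operatorname{int}K$.

Thus $F\ge0$ on $K^d$, and $f$ is positive and log-concave on $\operatorname{int}K$.

Let $\mathcal L$ be the open convex set of linear functionals that are strictly positive on $K\setminus\{0\}$. By (B), it contains $\nabla\log f(x)$ for every $x\in\operatorname{int}K$. Put
$$c(\ell)=\sup\{f(x):x\in K,\ \ell(x)\le d\}.$$
For independent $K$-valued vectors $X_1,\dots,X_n$, define
$$U=\sum_{|I|=d}F(X_I),\qquad N_p=N_p((X_i))=\inf_{\ell\in\mathcal L}c(\ell)\prod_i\|1+\ell(X_i)\|_p.$$
Let $\tilde U$ and $\tilde N_p$ be the same expressions with $\varepsilon_iX_i$ in place of $X_i$.

**Theorem 2.1.** *Assume* (A) *and* (B)*, and let $X_1,\dots,X_n$ be independent $K$-valued vectors with $\mathbb E|X_i|^p<\infty$. For $0<p<\infty$,*
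$$e^{-d/\min(p,1)}N_p\le\|U\|_p\le N_p. \tag{2.1}$$
*For $2\le p<\infty$,*
$$e^{-d}\tilde N_p\le\|\tilde U\|_p\le3^{d/2}\tilde N_p. \tag{2.2}$$

*Proof.* We begin with the upper bounds. Let $\ell\in\mathcal L$ and let $x_1,\dots,x_d\in K$ be nonzero. Since $f(\sum t_jx_j)$ has nonnegative coefficients, the choice $t_j=1/\ell(x_j)$ gives
$$0\le F(x_1,\dots,x_d)\le c(\ell)\,\ell(x_1)\cdots\ell(x_d). \tag{2.3}$$
This also holds if some $x_j=0$. Summing, we get
$$U\le c(\ell)\prod_i(1+\ell(X_i)). \tag{2.4}$$
By independence $\|U\|_p\le N_p$, and this needs no moment assumption.

For (2.2), condition on the $X_i$, and let $q$ be the largest even integer not exceeding $p$. By (2.3), the Walsh coefficients of $\tilde U$ are nonnegative and at most those of $c(\ell)\prod(1+\varepsilon_i\ell(X_i))$. The $q$th moment of a Walsh series is a polynomial with nonnegative coefficients in its Walsh coefficients. So the conditional $L_q$ norm of $\tilde U$ is at most that of the product, and hence at most the conditional $L_p$ norm of the product.

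By Bonami's (1970) inequality, the $L_p$ norm of a Walsh polynomial of degree $d$ is at most $((p-1)/(q-1))^{d/2}\le3^{d/2}$ times its $L_q$ norm. Taking $p$th powers and integrating proves the upper bound in (2.2).

The lower bounds need two lemmas. Extend $c$, by the same formula, to all functionals that are nonnegative on $K$. Optimizing along rays shows that
$$\log c(\ell)=d+\sup_{x\in K}\big(\log f(x)-\ell(x)\big), \tag{2.5}$$
so $\log c$ is convex and lower semicontinuous. It is finite on $\mathcal L$ by compactness. It is infinite elsewhere: if $\ell(v)=0$ with $v\in K\setminus\{0\}$, then (B) gives $f(x+sv)\to\infty$ as $s\to\infty$ for every interior $x$.

Fix $x_0\in\operatorname{int}K$. We have $c(\ell)\ge f(x_0)(d/\ell(x_0))^d$, and a bound on $\ell(x_0)$ is a bound on $\ell$. It follows that, for $n>d$ and $\delta>0$,
$$\log c(\ell)+\tfrac n2\log\big(1+\delta^2\ell(x_0)^2\big)\quad\text{has compact sublevel sets in }\mathcal L. \tag{2.6}$$

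**Lemma 2.2.** *Suppose that $\ell$ minimizes $\log c+\Psi$ over $\mathcal L$, and that $\Psi$ is differentiable at $\ell$ with gradient $x\in\operatorname{int}K$. Then $\ell=\nabla\log f(x)$ and $c(\ell)=f(x)$.*

*Proof.* Let $\ell'=\nabla\log f(x)\in\mathcal L$. Euler's identity gives $\ell'(x)=d$. By concavity $x$ maximizes $\log f-\ell'$ on $K$, so $c(\ell')=f(x)$ by (2.5). Moving from $\ell$ towards $\ell'$ and using the convexity of $\log c$, we get
$$0\le\log c(\ell')-\log c(\ell)+(\ell'-\ell)(x).$$
That is, $\log c(\ell)\le d+\log f(x)-\ell(x)$. By (2.5), $x$ also maximizes $\log f-\ell$. Since $x$ is interior, $\ell=\ell'$. ∎

**Lemma 2.3.** *Let $n>d$, $x\in\operatorname{int}K$ and $\ell=\nabla\log f(x)$. Let $\alpha_i\ge0$ and $\beta_i\in K$, $1\le i\le n$, be integrable random elements with*
$$\mathbb E(\alpha_i+\ell(\beta_i))=1\ \text{ for each }i,\qquad\sum_i\mathbb E\beta_i=x.$$
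*Let $h_i$ be bounded random variables, and put $a_i=\mathbb Ee^{h_i}\alpha_i$ and $b_i=\mathbb Ee^{h_i}\beta_i$. Then*
$$\sum_{|I|=d}F(b_I)\prod_{i\notin I}a_i\ \ge\ e^{-d}f(x)\exp\sum_i\mathbb E\big[(\alpha_i+\ell(\beta_i))h_i\big].$$

*Proof.* The left side is the coefficient of $t_1\cdots t_n$ in
$$Q(t)=f\Big(\sum t_ib_i\Big)\frac{(\sum t_ia_i)^{n-d}}{(n-d)!},$$
which is Lorentzian by (A) and (L1). The device of multiplying by a power of a linear form is taken from Friedland and Gurvits (2008).

Let $\mu$ be the product of counting measure on $\{1,\dots,n\}$ and $\mathbb P$. Regard $\alpha$, $\beta$ and $w=h_i+\log t_i$ as functions on this product space. Then $\int\beta\,d\mu=x$, and $\int\alpha\,d\mu=n-\ell(x)=n-d$. The measure
$$\frac{F(\beta(\omega_1),\dots,\beta(\omega_d))}{d!\,f(x)}\,d\mu(\omega_1)\cdots d\mu(\omega_d)$$
is a probability measure. Each of its marginals is $d^{-1}\ell(\beta)\,d\mu$, because $F(v,x,\dots,x)=(d-1)!f(x)\ell(v)$. The integral of $e^{w(\omega_1)+\dots+w(\omega_d)}$ against it is $f(\sum t_ib_i)/f(x)$. Jensen's inequality, for this measure and for $\alpha\,d\mu/(n-d)$, gives
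$$f\Big(\sum t_ib_i\Big)\ge f(x)\,e^{\int w\,\ell(\beta)\,d\mu},\qquad\Big(\sum t_ia_i\Big)^{n-d}\ge(n-d)^{n-d}e^{\int w\,\alpha\,d\mu}.$$
Multiplying these, we obtain
$$\frac{Q(t)}{t_1\cdots t_n}\ge\frac{(n-d)^{n-d}}{(n-d)!}f(x)\exp\sum_i\mathbb E\big[(\alpha_i+\ell(\beta_i))h_i\big].$$
Now apply (L2), and note that
$$\frac{n!}{n^n}\cdot\frac{(n-d)^{n-d}}{(n-d)!}=\prod_{j=n-d+1}^n(1-1/j)^{j-1}\ge e^{-d}.\qquad∎$$

We return to Theorem 2.1. Appending zero vectors, we may assume that $n>d$. We may also assume that $X_i\in\delta x_0+K$ for some $\delta>0$. Indeed, adding $\delta x_0$ to each $X_i$ does not decrease $N_p$ or $\tilde N_p$. As $\delta\to0$, the perturbed statistics converge in $L_p$, since they are dominated by a multiple of $\prod(1+|X_i|)$.

Let $\Psi(\ell)=\sum\log\|1+\ell(X_i)\|_p$. By (2.6), $\log c+\Psi$ attains its minimum at some $\ell\in\mathcal L$. Put
$$Y_i=\ell(X_i),\qquad g_i=\frac{(1+Y_i)^p}{\mathbb E(1+Y_i)^p},\qquad\alpha_i=\frac{g_i}{1+Y_i},\qquad\beta_i=\alpha_iX_i.$$
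For functionals near $\ell$, the values at $X_i$ are uniformly comparable to $|X_i|$, so we may differentiate under the expectation. The gradient of $\Psi$ at $\ell$ is $x=\sum\mathbb E\beta_i$, which lies in $\operatorname{int}K$. Also $\alpha_i+\ell(\beta_i)=g_i$ has mean one. Independence, multilinearity and the two lemmas, with $h_i=0$, give
$$\mathbb E\Big[U\prod_i\alpha_i\Big]=\sum_{|I|=d}F(b_I)\prod_{i\notin I}a_i\ge e^{-d}c(\ell).$$

Write
$$G=\prod_ig_i,\qquad W=\frac{U}{c(\ell)\prod_i(1+Y_i)}.$$
Then $G$ is a probability density, $0\le W\le1$ by (2.4), and we have shown that $\mathbb E[WG]\ge e^{-d}$. Moreover
$$\mathbb EU^p=N_p^p\,\mathbb E[W^pG].$$
If $p\ge1$, the last expectation is at least $e^{-dp}$ by Jensen's inequality. If $p<1$, it is at least $e^{-d}$ because $W^p\ge W$. This proves (2.1).

For (2.2), take $\Psi(\ell)=\sum\log\|1+\varepsilon_i\ell(X_i)\|_p$. Comparing with $L_2$ norms and using (2.6), we again find a minimizer $\ell$. With $Y_i=\ell(X_i)$, put
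$$\rho_i=\frac{|1+\varepsilon_iY_i|^{p-2}(1+\varepsilon_iY_i)}{\mathbb E|1+\varepsilon_iY_i|^p},\qquad\alpha_i=\mathbb E(\rho_i\mid X_i),\qquad\beta_i=\mathbb E(\rho_i\varepsilon_i\mid X_i)\,X_i.$$
The function $u\mapsto|u|^{p-2}u$ is odd and strictly increasing. Hence $\alpha_i\ge0$, and $\beta_i$ is a positive multiple of $X_i$. The gradient of $\Psi$ is $\sum\mathbb E\beta_i\in\operatorname{int}K$, and
$$\mathbb E(\alpha_i+\ell(\beta_i))=\mathbb E\rho_i(1+\varepsilon_iY_i)=1.$$
The lemmas now give $\mathbb E[\tilde U\prod\rho_i]\ge e^{-d}c(\ell)$. Since $\|\rho_i\|_{p/(p-1)}=1/\|1+\varepsilon_iY_i\|_p$, Hölder's inequality finishes the proof. ∎

*Remark.* For every $f$ and every $p\ge1$, the constant $e^{-d}$ in (2.1) is optimal. Take $X_i=x/n$ with $x\in\operatorname{int}K$, and put
$$\hat f(x)=\inf_{\ell\in\mathcal L}c(\ell)(\ell(x)/d)^d\ge f(x).$$
As $n\to\infty$ we have $U\to f(x)$, while
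$$N_p\ge\hat f(x)\inf_{s>0}(d/s)^d(1+s/n)^n=\hat f(x)(1-d/n)^{d-n}\to e^d\hat f(x).$$
This computation does not use log-concavity. It shows that (2.1) can hold only if $f=\hat f$ on $\operatorname{int}K$. Since $\hat f^{1/d}$ is an infimum of linear functions, log-concavity of $f$ is necessary for (2.1).

## 3. Elementary symmetric polynomials and determinants

In the scalar case the loss in the degree is only polynomial.

**Theorem 3.1.** *Let $X_1,\dots,X_n\in L_p$ be independent, and either nonnegative with $p\ge1$ or symmetric with $p\ge2$. Then* (1.2) *holds for every $k\ge1$. In each of the two cases, both constants are the best ones depending only on $k$.*

*Proof.* Take $K=\mathbb R_+$ and $f(x)=x^k/k!$, so that $F(x_1,\dots,x_k)=x_1\cdots x_k$. For $\ell(x)=x/\lambda$ we have $c(\ell)=(k\lambda)^k/k!$. The lower bounds follow from (2.1), and from (2.2) applied to the $|X_i|$.

For nonnegative variables the upper bound follows from $\sigma_k\le\lambda^k\prod(1+X_i/\lambda)$. For symmetric variables, Cauchy's formula and Minkowski's inequality give
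$$\|\sigma_k\|_p\le\lambda^k\max_{|z|=1}\prod_i\|1+zX_i/\lambda\|_p.$$
For real $y$ and $|z|=1$, the sum $|1+zy|^p+|1-zy|^p$ is an even convex function of $\operatorname{Re}z$, because $p\ge2$. So the maximum is attained at $z=1$.

The upper bound is an equality when $n=k$. For $X_i=1$, the ratio $\|\sigma_k\|_p/M_{k,p}$ equals $\binom nk k^k(n-k)^{n-k}/n^n$, which tends to $k^k/(e^kk!)$ as $n\to\infty$. For $X_i=\varepsilon_i$, the same ratio is approached as $p\to\infty$. ∎

*Remark.* The case $k=1$ contains (1.1). Normalize so that $|||(X_i)|||_p=1$, and let $u(s)=\prod\|1+sX_i\|_p$ for $s\ge0$. This is a product of positive, increasing, convex functions, so it is convex. Since $u(0)=1$ and $u(1)=e$, we have $u(s)\ge s$ for all $s\ge 0$. Hence $1\le M_{1,p}\le e$, and (1.1) follows with $1/e$ as its lower constant.

**Theorem 3.2.** *Let $p>0$, and let $v_1,\dots,v_n$ be independent random vectors in $\mathbb R^d$ with $\mathbb E|v_i|^{2p}<\infty$. With $N_p$ as in* (1.3),
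$$e^{-d/\min(p,1)}N_p\le\Big\|\det\sum_iv_iv_i^T\Big\|_p\le N_p.$$
*For $p\ge1$ both constants are optimal. If $n=d$ and $q=2p$, then*
$$e^{-d/\min(q,2)}J_q\le\|\det(v_1,\dots,v_d)\|_q\le J_q,\qquad J_q=\inf_{\det\Gamma=1}\prod_{i=1}^d\big\|\,|\Gamma v_i|\,\big\|_q. \tag{3.1}$$

*Proof.* Take for $K$ the positive semidefinite matrices, and let $f=\det$. Condition (A) follows from (L1). Condition (B) holds because the derivative of $\det$ at $A$ in the direction $B$ is $\det A\cdot\operatorname{tr}(A^{-1}B)$.

The elements of $\mathcal L$ are the functionals $\ell(A)=\operatorname{tr}(\Lambda^{-1}A)$ with $\Lambda\succ0$. The arithmetic–geometric mean inequality gives $c(\ell)=\det\Lambda$. For $X_i=v_iv_i^T$, the Cauchy–Binet formula gives $U=\det\sum X_i$. So the first assertion is (2.1).

If $n=d$, write $\Lambda^{-1}=\lambda^{-1}\Gamma^T\Gamma$ with $\det\Gamma=1$. The expression being minimized becomes $\prod\|\lambda+|\Gamma v_i|^2\|_p$. Letting $\lambda\downarrow0$ shows that $N_p=J_q^2$, which gives (3.1).

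The upper bound is attained for $n=d$ and $v_i=\mathbf e_i$. For the lower bound, take $m$ copies of each vector $\mathbf e_j/\sqrt m$. The determinant is then $1$. Hadamard's inequality for $\Lambda^{-1}$ gives
$$N_p\ge\Big(\inf_{s>0}s^{-1}(1+s/m)^m\Big)^d\to e^d\qquad(m\to\infty).\qquad∎$$

*Remark.* Formula (3.1) says that, for independent columns, Hadamard's inequality can be reversed in $L_q$ after one deterministic change of basis.

Theorem 2.1 has other special cases. With $K=\mathbb R^d_+$, $f=x_1\cdots x_d$ and $n=d$, it estimates the permanent of a nonnegative matrix with independent rows. With $K=\mathbb R_+^n$ and $X_i=\xi_i\mathbf e_i$, it estimates $f(\xi_1,\dots,\xi_n)$ for any multiaffine Lorentzian $f$ involving all its variables and any independent nonnegative $\xi_i\in L_p$. An example is the spanning tree polynomial of a connected loopless graph with independent edge weights.

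## 4. Tail estimates via truncated moments

We follow the plan of Hitczenko and Montgomery-Smith (1999): discard rare large values and apply the moment formula to what remains. For $t>0$, let $T(t)$ be the minimum of $1$ and
$$\inf\Big\{\sum_i\mathbb P(X_i\in B_i)+t^{-p}N_p\big((X_i1_{\{X_i\notin B_i\}})\big)^p\Big\},$$
where the infimum is over all $p>0$ and all Borel sets $B_1,\dots,B_n$. Like $N_p$, this is computed from the marginal laws alone.

**Theorem 4.1.** *There is an absolute constant $C$ such that, under* (A) *and* (B)*, for all independent $K$-valued vectors $X_1,\dots,X_n$ and all $t>0$,*
$$\mathbb P(U\ge t)\le T(t),\qquad\mathbb P(U\ge e^{-18d}t)\ge\Big(\frac{T(t)}{3d}\Big)^{Cd}.$$

*Proof.* The first inequality follows from (2.4) and Markov's inequality.

For the second we use an exponential change of measure with capped densities. The idea of combining truncation with exponential tilting goes back at least to Hahn and Klass (1997). We may assume that $n>d$ and $T=T(t)>0$. Put
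$$r=\log(3d/T)>1,\qquad m=r+3,\qquad\theta=1/m,\qquad D=4dm.$$
Choose $R$ with $\sum\mathbb P(|X_i|>R)\le T/6$. Let $\bar X_i=X_i1_{\{|X_i|\le R\}}+\delta x_0$, and let $\bar U$ be the corresponding statistic. As $\delta\downarrow0$, $\bar U$ decreases to a limit that is at most $U$. So it suffices to prove the bound for $\bar U$, for each $\delta>0$.

*The change of measure.* Let
$$\varphi(v)=\int_0^v\min(e^u,e^m)\,du,\qquad\psi(g)=g\log g-g+1\ge0.$$
Then $\varphi$ is convex and continuously differentiable, $\varphi(v)\ge\max(v,-1)$, and $v\varphi'(v)-\varphi(v)=\psi(\varphi'(v))$. With $Z_i=\log(1+\ell(\bar X_i))$, minimize
$$\log c(\ell)+Ds+\sum_i\Big(z_i+s\,\mathbb E\varphi\Big(\frac{Z_i-z_i}s\Big)\Big)$$
over $\ell\in\mathcal L$, $s\ge1/D$ and $z\in\mathbb R^n$.

The $i$th summand is at least $\mathbb EZ_i\ge\log(1+\delta\ell(x_0))$. By (2.6), $(\ell,s)$ therefore stays in a compact set on each sublevel set. On that compact set the $i$th summand tends uniformly to infinity as $|z_i|\to\infty$, since $\varphi\ge-1$ and $\varphi'(v)=e^m>1$ for large $v$. So the minimum is attained.

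At a minimizer, put
$$g_i=\min\big(e^{(Z_i-z_i)/s},e^m\big),\qquad G=\prod_ig_i,\qquad H=\sum_i\mathbb E\psi(g_i).$$
Differentiation in $z_i$ gives $\mathbb Eg_i=1$. Hence $H=\sum\mathbb Eg_i\log g_i$, and also $z_i\ge0$, since otherwise $g_i>1$ everywhere. The derivative in $s$ is $D-H$. It is nonnegative, and it vanishes unless $s=1/D$. Thus
$$0\le H\le D,\qquad s(D-H)\le1. \tag{4.1}$$

The gradient in $\ell$ of the sum over $i$ is $\sum\mathbb E\beta_i\in\operatorname{int}K$, where $\alpha_i=g_ie^{-Z_i}$ and $\beta_i=\alpha_i\bar X_i$. Apply Lemma 2.2, and then Lemma 2.3 with $h_i=\theta\log g_i$. With $W=\bar U/(c(\ell)e^{\sum Z_i})\in[0,1]$, we obtain
$$\mathbb E[WG^{1+\theta}]\ge e^{\theta H-d}. \tag{4.2}$$
If $A=c(\ell)e^{\sum z_i}$, the definition of $g_i$ gives
$$\bar U\ge AWG^s. \tag{4.3}$$

*Comparison with $t$.* Let $p=1/s$ and
$$B_i=\{y\in K:\ |y|>R\ \text{ or }\ \log(1+\ell(y+\delta x_0))>z_i+sm\}.$$
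By (4.1) and $m\ge4$,
$$\sum_i\mathbb P(g_i=e^m)\le\frac D{\psi(e^m)}\le\frac{4dm}{m-1}e^{-m}\le\frac{16}{3e^3}\,de^{-r}\le\frac T6.$$
Hence $\sum\mathbb P(X_i\in B_i)\le T/3$. Next,
$$\big(1+\ell(X_i1_{\{X_i\notin B_i\}})\big)^p\le e^{pz_i}g_i.$$
Indeed, the right side equals $e^{pZ_i}$ if $X_i\notin B_i$, and it is always at least $1$. Taking expectations shows that the truncated sequence has $N_p\le A$. By the definition of $T$, we get $(A/t)^p\ge2T/3\ge e^{-r}$, that is,
$$t\le Ae^{rs}. \tag{4.4}$$

Consider the event
$$\mathcal E=\big\{W\ge e^{-17d},\ \ G^\theta\ge\tfrac14e^{\theta H-d}\big\}.$$
On $\mathcal E$ we have $\log G\ge H-3dm$. By (4.1),
$$s\log G\ge s(D-3dm)-1\ge rs-1.$$
So (4.3) and (4.4) show that $\bar U\ge e^{-18d}t$ on $\mathcal E$.

*The probability of $\mathcal E$.* For $0<\eta\le1$ and $0<g\le e^m$,
$$g^{1+\eta}\le1+(1+\eta)(g-1)+\eta(1+\eta)e^{\eta m}\psi(g).$$
To see this, note that the two sides agree to first order at $g=1$, and compare second derivatives. It follows that $\mathbb EG^{1+\eta}\le\exp(\eta(1+\eta)e^{\eta m}D)$. Since $\theta\le1/4$, this gives
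$$\mathbb EG^{1+\theta}\le e^{14d},\qquad\mathbb EG^{1+2\theta}\le e^{89d}.$$

The event $\{W<e^{-17d}\}$ contributes at most $e^{-3d}\le\frac14e^{\theta H-d}$ to the left side of (4.2). The event $\{G^\theta<\frac14e^{\theta H-d}\}$ contributes at most $\frac14e^{\theta H-d}$, since $\mathbb EG=1$. Hölder's inequality now gives
$$e^{-2d}\le\tfrac12e^{\theta H-d}\le\mathbb E[G^{1+\theta}1_{\mathcal E}]\le e^{89d}\,\mathbb P(\mathcal E)^{1/(m+2)}.$$
Thus $\mathbb P(\mathcal E)\ge e^{-91d(r+5)}\ge e^{-546dr}$, as required. ∎

*Remark.* The exponent in Theorem 4.1 must be at least $d$, even if $e^{-18d}$ and $1/(3d)$ are replaced by smaller constants depending on $d$. Let $n=d\ge2$ and $f=x_1\cdots x_d$. Let $X_i=M\mathbf e_{i+1}$ (indices modulo $d$) with probability $\epsilon\le1/d$, and $X_i=\mathbf e_i$ otherwise, where $M>1$. Then $U=1$ with probability $(1-\epsilon)^d\ge1/4$, $U=M^d$ with probability $\epsilon^d$, and $U=0$ otherwise.

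Any nontrivial truncation costs at least $\epsilon$. Without truncation,
$$M^{-p}N_p^p\ge\max\big(M^{-p}/4,\ \epsilon^dM^{(d-1)p}\big)\ge\epsilon/4\qquad\text{for all }p>0.$$
So $T(M)\ge\epsilon/4$, whereas $\mathbb P(U\ge\gamma M)=\epsilon^d$ whenever $1/M<\gamma\le1$.

When moments grow regularly, no truncation is needed and the two exponents have the same order.

**Theorem 4.2.** *Assume* (A) *and* (B)*. Let the $X_i$ be independent and $K$-valued, and suppose that for some $\kappa\ge1$,*
$$\|\ell(X_i)\|_{2q}\le\kappa\|\ell(X_i)\|_q<\infty\qquad\text{for all }i,\ \ell\in\mathcal L,\ q\ge1.$$
*Then for every integer $p\ge1$,*
$$\mathbb P(U>e^dN_p)\le e^{-dp},\qquad\mathbb P\big(U\ge\tfrac12e^{-d}N_p\big)\ge\tfrac14(e\kappa)^{-2dp}.$$

*Proof.* The first bound is Markov's inequality. For the second we may assume that $N_p>0$. Let $Y=\ell(X_i)$. For nonnegative integers $a,b$ with $j=a+b\ge2$,
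$$\mathbb EY^a\,\mathbb EY^b\ge(\mathbb EY^{j/2})^2\ge\kappa^{-j}\mathbb EY^j.$$
The inequality between the outer terms is trivial for $j\le1$. Expanding both sides and using Vandermonde's identity, we get
$$\mathbb E(1+Y/\kappa)^{2p}\le\big(\mathbb E(1+Y)^p\big)^2.$$
Since $c(\ell/\kappa)=\kappa^dc(\ell)$, it follows that $N_{2p}\le\kappa^dN_p$. By (2.1), $\|U\|_{2p}\le(e\kappa)^d\|U\|_p$. The Paley–Zygmund inequality for $U^p$ gives
$$\mathbb P\big(U\ge\tfrac12\|U\|_p\big)\ge\tfrac14(e\kappa)^{-2dp},$$
and (2.1) completes the proof. ∎

*Remark.* If the vectors $v_i$ have log-concave laws, then by Borell's (1974) lemma the matrices $X_i=v_iv_i^T$ satisfy the hypothesis with an absolute $\kappa$. In that case Theorem 4.2 describes the upper tail of $(\det\sum v_iv_i^T)^{1/d}$ at the probability levels $e^{-dp}$, up to absolute constants in the threshold and in the exponent.
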